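# Continuous Time Service Network Design Can Need Exponentially Many Time Points Even When Travel Times Are Random

Claude

*Autonomous unpublished manuscript*

Dynamic discretization discovery solves the Continuous Time Service Network Design Problem by refining a discretization of time until its lower bound meets the cost of a feasible plan. It needs few time points on randomly timed benchmarks, which suggests that only finely tuned times can defeat it. We show that this is not so. For any distribution with a density on $[1,2]$, we construct acyclic instances with $n$ terminals, $O(n^2)$ commodities, and deterministic $O(n)$-bit costs, capacities, and quantities. If the travel times are drawn independently from this distribution, then with probability $1-2^{-\Omega(n)}$ every discretization that proves a relative gap of $\varepsilon$ has $\Omega(\min\{1/(\varepsilon n^2),\,2^{\Omega(n)}\})$ time points. This holds for all available and due times within $\Omega(n)$ of nominal values, and for every refinement rule.

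Both terms have the right form. On acyclic networks with polynomially many commodities, $2^{O(n)}$ time points always prove optimality. On any network whose travel times or due times are independent with bounded densities, a uniform grid of size linear in $1/\varepsilon$ proves gap $\varepsilon$ with probability 0.99. The remaining factor is polynomial in the input size, the density bound, and the horizon, when the time unit is at most the shortest travel time.

*Key words:* service network design, time-expanded network, smoothed analysis, lower bound

## 1. Introduction

A consolidation carrier saves money when shipments share a trailer, and they can share one only if they are at the same terminal at the same time. Planning models must therefore represent time accurately, and a time-expanded network that does so is usually very large.

Boland et al. (2017) showed that this network need not be built. Their algorithm solves the Continuous Time Service Network Design Problem (CTSNDP) through a sequence of relaxations on *partially time-expanded networks*. The method is now called dynamic discretization discovery. In their experiments at one-minute resolution, the final network never had more than 4% of the nodes of the full one, and performance changed little with the resolution.

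Those experiments have two features that could explain this outcome. The available and due times were random, and the algorithm was allowed to stop at a gap of 1%. Randomness alone is a plausible explanation, since in many integer programs a little noise makes all but the leading digits of the data irrelevant. This leads to our question: **If the times in an instance are random, is there a small discretization that proves optimality?**

The answer can be no, even when every travel time is drawn from the same distribution. We construct acyclic instances with $n$ terminals on which, with high probability, exact optimality requires $2^{\Omega(n)}$ time points. For a gap $\varepsilon\ge 2^{-\Omega(n)}$ they require $\Omega(1/(\varepsilon n^2))$ points. These bounds concern the best discretization, chosen with full knowledge of the instance, so no initialization or refinement rule avoids them.

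The costs and quantities in these instances are not random, and they have $O(n)$ bits. They are fixed before the travel times are drawn, so they cannot be tuned to them. Instead, the instance contains a mechanism that doubles a delay repeatedly. This makes an optimal plan sensitive to exponentially small differences in time, for almost all draws.

Our contributions are (1) this lower bound, which also gives an exponential number of iterations for the algorithm of Boland et al., and (2) an upper bound of order $1/\varepsilon$, up to polynomial factors, for independent travel or due times with bounded densities. Together they show that randomness and a tolerance guarantee a small discretization, whereas randomness alone does not.

Section 2 discusses related work, and Section 3 defines the problem and the bounds we study. Section 4 proves the lower bound and Section 5 the upper bound. Section 6 concludes.

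## 2. Literature review

Much of the work following Boland et al. (2017) aims at smaller or stronger relaxations. Hewitt (2019) adds valid inequalities. Marshall et al. (2021) and Shu et al. (2025) refine by analyzing why a set of consolidations cannot be carried out. Van Dyk and Koenemann (2023b) and Helber (2026) let the time points depend on the arc.

Some limits of the method are known. For a variant with storage limits, Van Dyk and Koenemann (2023a) give an instance on which a weak relaxation of those limits forces a number of time points linear in the horizon. Wüllner and Helber (2026) show that finding a smallest discretization that removes the observed conflicts is NP-hard. Helber et al. (2026) show that one solution can contain exponentially many conflicts, although in their example a few time points remove them all. These results use prescribed times. We know of no earlier bound on the number of time points needed when times are random.

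Our model belongs to smoothed analysis (Spielman and Teng 2004). The closest result is that of Beier and Vöcking (2006), later strengthened by Röglin and Teng (2009). For binary linear problems in which each random constraint has its own independent coefficients, logarithmically many bits of each coefficient typically determine the optimum. In CTSNDP, one travel time enters the constraints of many commodities. Our construction shows that this sharing can make linearly many bits matter.

We borrow two tools. Lueker (1998) proved that subset sums of random numbers are exponentially dense, and da Cunha et al. (2022) gave a more elementary proof. Lemma 4 is a version of Lueker's theorem, which we prove by his volume-growth method for completeness. Section 5 uses the idea of absorbing rounding errors by stretching time, due to Fleischer and Skutella (2007). The doubling mechanism itself resembles residue amplification in a pipelined analog-to-digital converter.

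## 3. Problem description

The flat network $\mathcal D=(\mathcal N,\mathcal A)$ has $n$ terminals and no parallel arcs. Arc $a$ has travel time $tt_a$, per-unit cost $c_a$, fixed cost $f_a$ per trailer, and trailer capacity $u_a$, all positive. Commodity $k\in\mathcal K$ has origin $o_k$, destination $d_k\neq o_k$, quantity $q_k>0$, available time $e_k\ge0$, and due time $l_k$. The numbers $tt_a,e_k,l_k$ form the *timing*, and the other data form the *untimed instance*. Times may be real. A random timing is drawn before planning starts and is known to the planner.

A *trajectory* for $k$ is a simple path $(a_1,\dots,a_r)$ from $o_k$ to $d_k$ with dispatch times satisfying
$$t_1\ge e_k,\qquad t_{i+1}\ge t_i+tt_{a_i}\ \ (i<r),\qquad t_r+tt_{a_r}\le l_k .$$
A *plan* consists of one trajectory per commodity. If a total quantity $q$ is dispatched on arc $a$ at one time, the plan pays $c_aq+f_a\lceil q/u_a\rceil$ for that dispatch. Holding is free. CTSNDP asks for the least cost $\mathrm{OPT}$ of a plan, with $\mathrm{OPT}=\infty$ if there is none.

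A partially time-expanded network $\mathcal D_{\mathcal T}$ has a finite set $\mathcal T_i$ of time points at each terminal $i$. It has holding arcs between consecutive points, and timed copies $((i,t),(j,t'))$ of flat arcs $(i,j)$. Boland et al. maintain four properties.

**Property 1.** For each $k$, $e_k\in\mathcal T_{o_k}$ and $l_k\in\mathcal T_{d_k}$.

**Property 2.** Each timed copy satisfies $t'\le t+tt_{ij}$.

**Property 3.** Each arc $(i,j)$ has a timed copy leaving $(i,t)$ for each $t\in\mathcal T_i$.

**Property 4.** In each timed copy, $t'$ is the last point of $\mathcal T_j$ that is at most $t+tt_{ij}$.

Their relaxation $\mathrm{SND}(\mathcal D_{\mathcal T})$ routes each commodity from $(o_k,e_k)$ to $(d_k,l_k)$ and pays for flow and trailers on each timed copy. We write $\mathrm{val}(\mathcal D_{\mathcal T})$ for its optimal value. They strengthen it by limiting the true travel time of each path to $l_k-e_k$, and by forbidding flat arcs that a commodity cannot use on time.

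We prove our lower bound for a relaxation that is stronger still.

**Definition 1.** A *discretization* $\mathcal T$ assigns a finite set $\mathcal T_a$ of time points to each arc. These points cut the time axis into *cells*, each containing its left endpoint if it has one. The *$\mathcal T$-cost* of a plan is its cost when all dispatches on the same arc in the same cell are pooled. The least $\mathcal T$-cost of a plan is $\mathrm{LB}(\mathcal T)$. We say that $\mathcal T$ *proves gap $\varepsilon$* if $\mathrm{LB}(\mathcal T)\ge(1-\varepsilon)\mathrm{OPT}$.

Here every commodity respects its true travel times and its own time window. The only error is that commodities may share a trailer without leaving at exactly the same time.

**Lemma 1.** *Let $\mathcal D_{\mathcal T}$ satisfy Properties 1–3, and put $\mathcal T_{(i,j)}=\mathcal T_i$. Then $\mathrm{val}(\mathcal D_{\mathcal T})\le\mathrm{LB}(\mathcal T)\le\mathrm{OPT}$, with or without the two strengthenings.*

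*Proof.* Pooling never increases cost, so $\mathrm{LB}(\mathcal T)\le\mathrm{OPT}$.

For the other inequality, take any plan and fix one timed copy of each arc at each timed node of its tail. Map a dispatch on $(i,j)$ at time $t$ to the copy leaving the last point of $\mathcal T_i$ that is at most $t$. For the first dispatch of $k$, this point exists and is at least $e_k$, by Property 1. By Property 2, the copy ends at a point of $\mathcal T_j$ no later than $t+tt_{ij}$. That point is no later than the commodity's next mapped dispatch, or than $l_k$ if $j=d_k$. Holding arcs therefore complete a path from $(o_k,e_k)$ to $(d_k,l_k)$.

Dispatches in one cell use one timed copy, so the resulting solution has the $\mathcal T$-cost of the plan. Its flat paths come from trajectories, so it satisfies both strengthenings. Q.E.D.

The arc-based relaxation of Helber et al. (2026, Section 3.1) is also at most $\mathrm{LB}(\mathcal T)$. It requires that a commodity's dispatch intervals meet its dispatch windows, and that consecutive intervals contain compatible times. The cells of any trajectory satisfy both conditions. (Their data are integers, so dispatch times may first be rounded down.)

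The next bound is the benchmark for our result. It essentially counts the time points in Theorem 1 of Boland et al.

**Theorem 1.** *If $\mathcal D$ is acyclic, then for every feasible timing some $\mathcal D_{\mathcal T}$ with Properties 1–4 and at most $(2|\mathcal K|+n)2^{n}$ nodes has $\mathrm{val}(\mathcal D_{\mathcal T})=\mathrm{OPT}$.*

*Proof.* Start with the nodes $(o_k,e_k)$, $(d_k,l_k)$, and $(i,0)$. Whenever $(i,t)$ is present and $(i,j)\in\mathcal A$, add $(j,t+tt_{ij})$. A path in an acyclic network is determined by its set of terminals, so each starting node generates at most $2^n$ nodes. Every timed copy now has its true length. Hence every solution of $\mathrm{SND}(\mathcal D_{\mathcal T})$ is a plan, and Lemma 1 gives equality. Q.E.D.

## 4. A lower bound for random travel times

**Theorem 2.** *Let $G$ be a distribution on $[1,2]$ that has a density. There is a constant $\kappa>0$ such that, for infinitely many $n$, there is an untimed instance with the following features:*

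- *its flat network is acyclic and series-parallel, with $n$ terminals;*
- *it has $O(n^2)$ commodities, with nominal available and due times in $[0,O(n^2)]$;*
- *its costs, capacities, and quantities are positive integers with $O(n)$ bits.*

*Draw all travel times independently from $G$. With probability at least $1-2^{-\kappa n}$, the following holds for every choice of available and due times within $\kappa n$ of their nominal values. The instance is feasible, and for every $\varepsilon\in[0,1)$, every discretization that proves gap $\varepsilon$ has at least*
$$\kappa\min\Big\{\frac1{\varepsilon n^2},\ 2^{\kappa n}\Big\}-1$$
*time points on a single arc. For $\varepsilon=0$, the minimum is $2^{\kappa n}$.*

The basic device is a part of the network that two commodities must cross on opposite routes, so that time gained by one is lost by the other.

Suppose a commodity $S_j$ is late by $x$. It delays a commodity $P_j$ with which it shares a trailer. To be on time, $P_j$ must recover $x$ in the next part of the network, and this costs $S_j$ another $x$. A third commodity passes the doubled delay to $S_{j+1}$. Each $S_j$ can also buy time, at a price proportional to $2^{-j}$. The optimal cost then follows a delay at the start of this chain to exponential precision.

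We first build the instance. We then bound the cost of every plan from below, and show that any large cell at one particular handoff allows a smaller $\mathcal T$-cost. Probability enters only in Section 4.4.

### 4.1. Creating the instance

Fix integers $p\ge1$, $m$, and $w$ with $4\le w\le m/400$. Let $\bar\tau$ be the mean of $G$, and put
$$Q=2^p,\qquad \lambda_j=2^{p-j}\quad(0\le j\le p),\qquad b=2m\bar\tau\in[2m,4m].$$

**Network.** A *diamond* consists of two internally disjoint two-arc paths, its *sides*, with common ends. A *block* consists of $m$ diamonds in series. We join six terminals as follows:

- block $X$ from 1 to 2;
- a single arc $\sigma=(2,3)$;
- block $Y$ from 3 to 4 and, in parallel, a two-arc *bypass* with first arc $\beta$;
- block $Z$ from 4 to 5;
- a *fast arc* $(5,6)$ and, in parallel, a *slow path* of $100w$ arcs.

This network is acyclic and series-parallel, with $n=9m+100w+3\le 10m$ terminals. The *trunk arcs* are $\sigma$, $\beta$, and the first arc of each side of each diamond. The arc data are:

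| Arc | $f_a$ | $u_a$ | $c_a$ |
|---|---|---|---|
| trunk arc in a diamond | $2Q$ | $Q+1$ | $1$ |
| $\sigma$ | $2Q$ | $2Q+1$ | $1$ |
| $\beta$ | $2Q$ | $Q+1$ | $3m-2$ |
| fast arc | $1$ | $1$ | $200w$ |
| any other arc | $1$ | $1$ | $1$ |

**Main commodities.** *Epoch* $r$ is the time interval $[15mr,15m(r+1))$. A main commodity of epoch $r$ has nominal available time $15mr+m$. Its nominal due time is later by the allowance shown below.

| Commodity | Origin | Destination | Quantity | Epoch | Allowance |
|---|---|---|---|---|---|
| $S_j$, $0\le j\le p$ | 1 | 6 | $\lambda_j$ | $2j+1$ | $3b+50w$ |
| $P_0$ | 2 | 4 | $Q$ | $0$ | $2b$ |
| $P_j$, $1\le j\le p$ | 2 | 4 | $Q$ | $2j+1$ | $2b$ |
| $C_0$ | 1 | 3 | $Q$ | $0$ | $2b$ |
| $C_j$, $1\le j\le p$ | 1 | 5 | $Q$ | $2j$ | $2b$ |
| $C_{p+1}$ | 4 | 5 | $Q$ | $2p+2$ | $b$ |

**Anchors.** Each trunk arc has a list of pairwise disjoint *slots*, which are sets of consecutive epochs:

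- in $X$ and $Y$, the slots are $\{2j,2j+1\}$ for $0\le j\le p$;
- in $Z$, they are $\{2j+1,2j+2\}$ for $0\le j\le p$;
- on $\sigma$, they are $\{r\}$ for $0\le r\le 2p+1$;
- on $\beta$, they are $\{2j\}$ for $1\le j\le p$.

For each trunk arc and each of its slots, add an *anchor*: a commodity of quantity 1 from the tail of the arc to its head. That arc is the anchor's only path. If the slot runs from epoch $r$ to epoch $r'$, the nominal window is $[15mr+2w,\ 15m(r'+1)-2w]$. There are $M=6m(p+1)+3p+2\le 13mp$ anchors.

**Timings.** A *route* through a block chooses one side of each diamond, and the *opposite route* chooses all the other sides. For a block $B$, let $\mu_B$ be half the total travel time of its $4m$ arcs. If a route takes time $\mu_B+x$, we call $x$ its *deviation*. The opposite route then has deviation $-x$.

We call a timing *regular* if it has the next three properties.

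**Property 5.** All travel times lie in $[1,2]$, and all available and due times are within $w$ of their nominal values.

**Property 6.** Each block $B$ satisfies $|\mu_B-b|\le w$.

**Property 7.** In each block, every number in $[-400w,400w]$ is within $1/Q$ of the deviation of some route.

In Sections 4.2 and 4.3 the timing is regular. We write $e(k)$ and $l(k)$ for $e_k$ and $l_k$.

By Property 5, each anchor's window lies within the epochs of its slot. The window of a main commodity of epoch $r$ lies in $[15mr+3w,\ 15m(r+1)-3w]$, because $b\le4m$ and $w\le m/400$. It is therefore contained in the window of every anchor whose slot contains $r$.

### 4.2. Bounding the cost of a plan

Arcs that are not trunk arcs have capacity 1, so their cost is linear in the quantity carried. Apart from the fixed costs on trunk arcs, crossing a block or the bypass costs $3m$ per unit. The slow path costs $200w$ per unit, and the fast arc costs $200w+1$.

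Suppose a plan uses $N$ trailers on trunk arcs and sends a total quantity $v$ on the slow path. Its cost is then
$$\Gamma+2Q(N-M)-v,\qquad 0\le v\le \textstyle\sum_j\lambda_j=2Q-1, \tag{1}$$
where $\Gamma$ does not depend on the plan.

The constant $\Gamma$ has three parts. The $M$ trunk trailers contribute at most $26mpQ$. The $3p+4$ main commodities, at no more than $10m$ per unit, contribute at most $70mpQ$. The flow costs of the anchors are at most $16mp\le 8mpQ$. Thus
$$\Gamma\le104\,mpQ. \tag{2}$$

Let $\delta$ be the travel time of the slow path minus that of the fast arc. Then $99w\le\delta\le200w$. Define
$$
\begin{aligned}
\alpha_j&=l(S_j)-e(S_j)-\mu_X-\mu_Y-\mu_Z-tt_\sigma-tt_{\rm fast} &&(0\le j\le p),\\
\pi_0&=l(P_0)-e(C_0)-\mu_X-\mu_Y-tt_\sigma,\\
\pi_j&=l(P_j)-e(S_j)-\mu_X-\mu_Y-tt_\sigma &&(1\le j\le p),\\
\gamma_j&=l(C_j)-e(C_j)-\mu_X-\mu_Z-tt_\sigma-tt_{\rm bypass} &&(1\le j\le p),\\
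\gamma_{p+1}&=l(C_{p+1})-e(C_{p+1})-\mu_Z ,
\end{aligned}
$$
and put
$$W=\sum_{j=0}^p\lambda_j(\alpha_j+\pi_j+\gamma_{j+1}).$$
Properties 5 and 6, together with $w\ge4$, give
$$|\alpha_j-50w|\le6w,\quad |\pi_j|\le 6w,\quad |\gamma_j|\le6w,\quad 32w\le \frac{W}{2Q-1}\le68w. \tag{3}$$

**Lemma 2.** *Every plan costs at least $\Gamma-W/\delta$.*

*Proof.* Anchors of the same arc have disjoint windows, so $N\ge M$. If $N>M$, then (1) exceeds $\Gamma$, and the claim follows from $W>0$.

Suppose $N=M$. Each trunk arc then carries exactly one trailer per slot, and no others. A main commodity of epoch $r$ can use a trunk arc only by joining the anchor whose slot contains $r$. In a diamond, a main commodity of quantity $Q$ fills that trailer. This forces the following pattern.

- No slot of $\beta$ contains epoch 0 or an odd epoch. Hence $S_j$ and $P_j$ both cross $Y$, and they take opposite routes.
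- For $1\le j\le p$, commodity $C_j$ fits in neither trailer of its slot in any diamond of $Y$. It therefore takes the bypass.
- In $X$, commodities $S_j$ and $C_j$ take opposite routes.
- In $Z$, commodities $S_j$ and $C_{j+1}$ take opposite routes.
- On $\sigma$, commodity $P_j$ shares a trailer with $S_j$ for $j\ge1$, and $P_0$ shares one with $C_0$.

Let $x_j,y_j,z_j$ be the deviations of $S_j$ in $X,Y,Z$, and put $x_{p+1}=0$. Let $s_j=1$ if $S_j$ takes the slow path and $s_j=0$ otherwise, so that $v=\sum_j\lambda_js_j$. The due times of $S_j$, $P_j$, $C_{j+1}$, and $P_0$ give, respectively,
$$
\begin{aligned}
x_j+y_j+z_j+\delta s_j&\le\alpha_j &&(0\le j\le p), &&\text{(4)}\\
x_j-y_j&\le\pi_j &&(1\le j\le p), &&\text{(5)}\\
-x_{j+1}-z_j&\le\gamma_{j+1} &&(0\le j\le p), &&\text{(6)}\\
-x_0-y_0&\le\pi_0. && &&\text{(7)}
\end{aligned}
$$
Multiply the inequalities with index $j$ in (4)–(6) by $\lambda_j$, multiply (7) by $\lambda_0$, and add. Every $y_j$ and $z_j$ cancels, as does $x_0$. For $1\le j\le p$, the coefficient of $x_j$ is $2\lambda_j-\lambda_{j-1}=0$. What remains is $\delta v\le W$, and (1) completes the proof. Q.E.D.

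### 4.3. Converting an error in time into a saving

Let $\theta_0=e(C_0)+\mu_X$. We show that the bound of Lemma 2 is nearly attained, wherever in $[\theta_0,\theta_0+w]$ the handoff from $C_0$ to $P_0$ takes place. We also show that ignoring a mismatch of $h$ at this handoff saves about $Qh/\delta$.

**Lemma 3.** *Let $\theta\in[\theta_0,\theta_0+w]$ and $h\in[0,w]$. There is a plan that dispatches $C_0$ on $\sigma$ at time $\theta$ and $P_0$ on $\sigma$ at time $\theta-h$. When these two dispatches are pooled, its cost is at most*
$$\min\Big\{\Gamma,\ \ \Gamma-\frac{W+Qh}{\delta}+2\Big\}.$$

*Proof.* Put $\eta=1/Q$. Obtain $\bar\alpha_j,\bar\pi_j,\bar\gamma_j$ by subtracting $3\eta$ from $\alpha_j,\pi_j,\gamma_j$. Let $\bar W$ be the corresponding weighted sum, so that $W-18\le\bar W\le W$. Set
$$v=\Big\lfloor\frac{\bar W+Qh}{\delta}\Big\rfloor .$$
By (3) and $\delta\ge99w$, we have $0\le v\le2Q-1$ and $v\ge(W+Qh)/\delta-2$. Write $v=\sum_j\lambda_js_j$ with $s_j\in\{0,1\}$, and put
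$$g_j=\bar\alpha_j+\bar\pi_j+\bar\gamma_{j+1}-\delta s_j .$$
By (3) and $\delta\le 200w$, we have $|g_j|\le170w$.

*Target deviations.* Starting from $\hat x_{p+1}=0$, define
$$
\begin{aligned}
\hat x_j&=(\hat x_{j+1}+g_j)/2, &\hat y_j&=\hat x_j-\bar\pi_j &&(j=p,\dots,1),\\
\hat z_j&=-\hat x_{j+1}-\bar\gamma_{j+1} && &&(0\le j\le p),\\
\hat x_0&=\theta_0-\theta+\eta, &\hat y_0&=\bar\alpha_0-\delta s_0-\hat z_0-\hat x_0 .
\end{aligned}
$$
Substitution shows that these numbers satisfy (4)–(6) with equality when the right-hand sides are the barred quantities. Since $\hat x_1=\sum_{j\ge1}2^{-j}g_j$, we also have
$$\hat x_0+\hat y_0+\bar\pi_0=g_0+\hat x_1=\frac{\bar W-\delta v}{Q}\ge-h. \tag{8}$$

For $j\ge1$, the recursion gives $|\hat x_j|\le170w$ and hence $|\hat y_j|\le177w$. Likewise $|\hat z_j|\le177w$ for all $j$, and $|\hat x_0|\le2w$. The first equality in (8) gives $|\hat y_0|\le349w$.

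By Property 7, we can choose routes for each $S_j$ whose deviations $x_j,y_j,z_j$ are within $\eta$ of these targets. Each of (4)–(6) contains at most three deviations, so these inequalities hold with their original right-hand sides.

*Paths and dispatch times.* Send $S_j$ on the slow path exactly when $s_j=1$. Give the other main commodities the opposite routes and bypasses listed in the proof of Lemma 2.

Every $S_j$ and $C_j$ leaves at its available time and never waits, except that $C_0$ waits at terminal 2 until time $\theta$. For $j\ge1$, commodity $P_j$ leaves on $\sigma$ with $S_j$ and never waits. Commodity $P_0$ leaves at time $\theta-h$ and never waits.

We check that these are trajectories.

- Each $P_j$ with $j\ge 1$ is available in time, since $S_j$ reaches terminal 2 no earlier than $e(S_j)+2m\ge e(P_j)$. Similarly, $\theta-h\ge e(C_0)+2m-w\ge e(P_0)$.
- Inequalities (4)–(6) give the due times of all main commodities except $C_0$ and $P_0$.
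- Commodity $C_0$ reaches terminal 2 at time $\theta_0-x_0\le\theta_0-\hat x_0+\eta=\theta$. It reaches terminal 3 by time $e(C_0)+b+2w+2$, which is at most $e(C_0)+2b-2w\le l(C_0)$.
- Commodity $P_0$ arrives at time $\theta-h+tt_\sigma+\mu_Y-y_0$. This is on time if $\theta-\theta_0-h-y_0\le\pi_0$. By (8), the left side is at most $2\eta-h-\hat x_0-\hat y_0\le2\eta+\bar\pi_0\le\pi_0$.

*Trailers.* On a trunk arc other than $\sigma$, each slot is used by exactly one main commodity. On $\sigma$, each slot is used by one or two. When there are two, they leave together, except for $C_0$ and $P_0$.

Dispatch each anchor with a main commodity that uses its arc in its slot. This is feasible because the anchor's window contains that commodity's window. After pooling the dispatches of $C_0$ and $P_0$ on $\sigma$, each slot needs one trailer. Thus $N=M$, and the cost is $\Gamma-v$. Q.E.D.

Lemma 2, Lemma 3 with $h=0$, and (2) show that the instance is feasible and that
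$$\Gamma-\frac W\delta\le\mathrm{OPT}\le\Gamma-\frac W\delta+2,\qquad \mathrm{OPT}\le104\,mpQ. \tag{9}$$

**Theorem 3.** *For every regular timing, every discretization $\mathcal T$ that proves gap $\varepsilon$ satisfies*
$$|\mathcal T_\sigma|+1\ \ge\ \frac1{200\,(104\,\varepsilon mp+2^{1-p})}.$$

*Proof.* Suppose that $[\theta-h,\theta]\subseteq[\theta_0,\theta_0+w]$ contains no point of $\mathcal T_\sigma$. Its ends then lie in one cell, so the $\mathcal T$-cost of the plan in Lemma 3 pools the dispatches of $C_0$ and $P_0$. By (9),
$$(1-\varepsilon)\mathrm{OPT}\le\mathrm{LB}(\mathcal T)\le\mathrm{OPT}-Qh/\delta+2 .$$
It follows that
$$h\le\frac{\delta(\varepsilon\,\mathrm{OPT}+2)}{Q}\le200w\,(104\,\varepsilon mp+2^{1-p}).$$
The points of $\mathcal T_\sigma$ leave an open subinterval of $[\theta_0,\theta_0+w]$ of length at least $w/(|\mathcal T_\sigma|+1)$ empty. Letting $h$ approach this length proves the theorem. Q.E.D.

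The proof pools only one pair of dispatches. The bound therefore holds even if time is modeled exactly on every arc other than $\sigma$.

### 4.4. Random timings are regular

**Lemma 4** (after Lueker 1998). *Let $\xi_1,\dots,\xi_r$ be independent, each with a density that is at least $\psi>0$ on $[-\rho,\rho]$. Let $0<\zeta\le\rho/2$. With probability at least*
$$1-\frac{\rho^2}{2\zeta^2}\Big(1-\frac{\psi\rho}2\Big)^r,$$
*every point of $I=[-\rho/2,\rho/2]$ is within $2\zeta$ of a subset sum of the $\xi_i$.*

*Proof.* Put $E_0=[-\zeta,\zeta]$ and $E_i=E_{i-1}\cup((E_{i-1}+\xi_i)\cap I)$. Every point of $E_i$ is within $\zeta$ of a subset sum. Let $\omega_i$ be the fraction of $I$ covered by $E_i$, and put $\Phi_i=1/\omega_i-1$.

Condition on $\xi_1,\dots,\xi_{i-1}$. For $t\in I\setminus E_{i-1}$, the set $t-E_{i-1}$ lies in $[-\rho,\rho]$. Hence $t\in E_i$ with probability at least $\psi\rho\,\omega_{i-1}$, and
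$$\mathbb E[\omega_i-\omega_{i-1}]\ge\psi\rho\,\omega_{i-1}(1-\omega_{i-1}).$$
Since $\omega_i\le2\omega_{i-1}$, we have $\Phi_{i-1}-\Phi_i\ge(\omega_i-\omega_{i-1})/(2\omega_{i-1}^2)$. The conditional expectation of $\Phi_i$ is thus at most $(1-\psi\rho/2)\Phi_{i-1}$. Consequently,
$$\mathbb E\,\Phi_r\le\frac{\rho}{2\zeta}\Big(1-\frac{\psi\rho}2\Big)^r.$$
If the conclusion fails, then $I\setminus E_r$ contains an interval of length $\zeta$, so $\Phi_r\ge\zeta/\rho$. Markov's inequality finishes the proof. Q.E.D.

For a diamond with travel times drawn from $G$, let $\xi$ be the time of the first side minus the time of the second. Then $|\xi|\le2$, $\mathbb E\,\xi=0$, and $\nu=\mathbb E|\xi|>0$.

**Lemma 5.** *There is an integer $L$, depending only on $G$, with the following property. For every $p\ge1$, the choices $m=Lp$ and $w=\lfloor\nu m/4000\rfloor$ satisfy $4\le w\le m/400$. Moreover, independent travel times from $G$ satisfy Properties 6 and 7 with probability at least $1-2^{-p}$.*

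*Proof.* Let $g$ be the density of the travel time of one side, and put $g_1=\min\{g,1\}$. The density of $\xi$ at $t$ is at least $\int g_1(s)g_1(s-t)\,ds$. As $g_1$ is square integrable, this function of $t$ is continuous, and it is positive at 0. So the density of $\xi$ is at least some $\psi>0$ on some interval $[-\rho,\rho]$ with $0<\rho\le1$. All implied constants below depend only on $G$.

Consider one block, with differences $\xi_1,\dots,\xi_m$. Its deviations are exactly the numbers $\frac12\sum_i\pm\xi_i$. Form $J=\lceil2/\rho\rceil$ disjoint groups of $\lfloor m/(2J)\rfloor$ diamonds. Call these diamonds *fine* and the rest *coarse*. At least $m/2$ diamonds are coarse.

Apply Lemma 4 to each group, with $\zeta=\rho2^{-p}/(4J)$. Except with probability $O(4^pe^{-\Omega(m)})$, the conclusion holds in all groups. Adding one subset sum from each group then approximates any point of $[-1,1]$ within $2J\zeta\le2^{-p-1}$. Equivalently, the fine contributions $\frac12\sum_{\rm fine}\pm\xi_i$ approximate any point of $[t_0-1,t_0+1]$ to this accuracy, where $t_0=-\frac12\sum_{\rm fine}\xi_i$.

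Let $R=\frac12\sum_{\rm coarse}|\xi_i|$. Changing coarse signs one at a time moves the coarse contribution from $-R$ to $R$ in steps of at most 2. Hence every point of $[t_0-R,t_0+R]$ is within $2^{-p-1}$ of a deviation.

We have $\mathbb E R\ge\nu m/4$, $\mathbb E\,t_0=0$, and $\mathbb E\,\mu_B=b$. By Hoeffding's inequality, except with probability $O(e^{-\Omega(m)})$,
$$R\ge\nu m/5,\qquad|t_0|\le\nu m/10,\qquad|\mu_B-b|\le w/2 .$$
Since $400w\le\nu m/10$, both properties hold for this block. For large $L$, the total failure probability over the three blocks is at most $2^{-p}$, and $w\ge4$. Finally, $\nu\le2$ gives $w\le m/400$. Q.E.D.

*Proof of Theorem 2.* Choose $m$ and $w$ as in Lemma 5. Then $n$, $m$, and $w$ are all $\Theta(p)$. There are $M+3p+4=O(n^2)$ commodities, and all windows end by time $15m(2p+3)=O(n^2)$. Costs, capacities, and quantities have $O(p)$ bits.

The event in Lemma 5 concerns only the travel times. On that event, every choice of available and due times within $w$ of the nominal values gives a regular timing. Now apply (9) and Theorem 3, and take $\kappa$ small enough. Q.E.D.

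**Observation 1.** Theorem 2 does not depend on real-valued data. The proof of Lemma 5 leaves a factor of two to spare in the tolerances of Properties 6 and 7. Round each travel time to a multiple of $\Delta$, where $1/\Delta$ is an integer of size at least $4m2^p$. This changes each $\mu_B$ and each deviation by at most $2m\Delta\le2^{-p-1}$, so both properties survive. Choosing the available and due times as multiples of $\Delta$ and rescaling gives integer times, with $O(n)$ bits when $1/\Delta=4m2^p$.

### 4.5. Consequences

**Corollary 1.** *Consider an algorithm that starts with polynomially many time points, adds polynomially many per iteration, and uses a lower bound of at most $\mathrm{LB}(\mathcal T)$. On the instances of Theorem 2, with probability $1-2^{-\Omega(n)}$, it needs $2^{\Omega(n)}$ iterations to prove optimality. This applies to the algorithm of Boland et al. (2017).*

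*Proof.* The first claim is Theorem 2 with $\varepsilon=0$. The algorithm of Boland et al. starts with at most $2|\mathcal K|+n$ points. It lengthens only timed arcs that the current solution uses. In an acyclic network there are at most $|\mathcal K|(n-1)$ such arcs, and each adds at most one point. Lemma 1 supplies the condition on the lower bound. Q.E.D.

Boland et al. also propose studying how cost responds to changes in available and due times. Our instances show that this response can have exponentially many steps.

**Corollary 2.** *Fix a regular timing, and let $l(P_0)$ vary within $w$ of its nominal value. Then $\mathrm{OPT}$ takes at least $2^p/300$ distinct values.*

*Proof.* The timing stays regular, and $W$ increases at rate $Q$ with $l(P_0)$. By (9), increasing $l(P_0)$ by $3\delta/Q$ strictly decreases $\mathrm{OPT}$. An interval of length $2w$ contains at least $2wQ/(3\delta)\ge Q/300$ points at this spacing. Q.E.D.

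## 5. The impact of the optimality tolerance

We now show that the linear dependence on $1/\varepsilon$ in Theorem 2 cannot be increased when densities are bounded. The result holds for every untimed instance, including those with cycles. It uses the relaxation of Boland et al. without any strengthening.

Put
$$U=\sum_{k\in\mathcal K}\sum_{a\in\mathcal A}\big(c_aq_k+f_a\lceil q_k/u_a\rceil\big),\qquad\Lambda=\ln\frac U{\min_af_a}.$$
Every finite value of $\mathrm{OPT}$ lies between $\min_af_a$ and $U$, and $\Lambda$ is polynomially bounded in the length of the input.

Assume that all travel times are at least 1 and that all windows lie in $[0,H]$. For $0<h\le1/2$, give every terminal the multiples of $h$ from 0 up to the first multiple $t^*$ that exceeds $H$. Add the points required by Property 1. Let $\mathcal D^h$ be the resulting network with Properties 1–4. It has $O(H/h+|\mathcal K|)$ points per terminal.

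**Theorem 4.** *For $0<\varepsilon<1$, let $\mathcal E$ be the event that the instance is feasible and $\mathrm{val}(\mathcal D^h)<(1-\varepsilon)\mathrm{OPT}$.*

*(a) If the windows are fixed and the travel times are independent with densities at most $\phi$, then $\Pr(\mathcal E)\le|\mathcal A|\phi\Lambda h/\varepsilon$.*

*(b) If the travel and available times are fixed and the due times are independent with densities at most $\phi$, then $\Pr(\mathcal E)\le2H|\mathcal K|\phi\Lambda h/\varepsilon$.*

*Proof.* Write $\mathrm{OPT}(tt,l)$ for the optimum as a function of the travel and due times. Consider any solution of $\mathrm{SND}(\mathcal D^h)$.

By Property 4, every arc leaving a node at time $t^*$ ends at time $t^*$. All due times are smaller than $t^*$, so no commodity's path visits such a node. Each timed copy $((i,t),(j,t'))$ on a path therefore has $t'<t^*$, and Property 4 gives $t'>t+tt_{ij}-h$.

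After replacing any return to a terminal by waiting, we obtain a plan of no greater cost for the travel times $tt-h\mathbf 1$. Now divide all its dispatch times by $1-h$. Since $tt_a-h\ge(1-h)tt_a$, this gives a plan for the original travel times that meets the due times $l_k/(1-h)\le l_k+2hH$. Hence
$$\mathrm{val}(\mathcal D^h)\ \ge\ \mathrm{OPT}(tt-h\mathbf 1,\,l)\ \ge\ \mathrm{OPT}(tt,\,l+2hH\mathbf 1). \tag{10}$$

Let $\Psi=\ln\min\{\mathrm{OPT},U\}$. This function is monotone in each travel time and each due time, and its range has length at most $\Lambda$. For any monotone function $F$ of one variable with range of length at most $\Lambda$, and any $s>0$, we have $\int|F(t+s)-F(t)|\,dt\le s\Lambda$.

Condition on all random coordinates but one. Shifting the remaining coordinate by $s$ changes $\Psi$ by at most $\phi s\Lambda$ in expectation. Shifting the coordinates one at a time gives, in cases (a) and (b) respectively,
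$$\mathbb E[\Psi(tt,l)-\Psi(tt-h\mathbf 1,l)]\le|\mathcal A|\phi\Lambda h,$$
$$\mathbb E[\Psi(tt,l)-\Psi(tt,l+2hH\mathbf 1)]\le2H|\mathcal K|\phi\Lambda h .$$
Both differences are nonnegative. On $\mathcal E$, (10) shows that they exceed $-\ln(1-\varepsilon)\ge\varepsilon$. Markov's inequality completes the proof. Q.E.D.

For the instances of Section 4, $H=O(n^2)$, $|\mathcal A|=O(n)$, and $\Lambda=O(n)$. If $G$ has a bounded density, part (a) shows that $O(n^4/\varepsilon)$ points per terminal prove gap $\varepsilon$ with probability 0.99. Theorem 2 requires $\Omega(1/(\varepsilon n^2))$ points for every $\varepsilon\ge2^{-\kappa n}$. Throughout this range, the best adaptive choice of time points saves at most a factor polynomial in $n$ over a uniform grid.

Part (b) applies to the timing scheme in the experiments of Boland et al., before the times are rounded. Given the available times, their due times are independent and have truncated normal distributions. At a fixed tolerance, such instances thus admit, with probability 0.99, a sufficient network whose size does not depend on the time resolution.

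Theorem 4 also explains why our construction needs large numbers. If costs and quantities are integers, then $\varepsilon=1/(U+1)$ forces $\mathrm{val}(\mathcal D^h)=\mathrm{OPT}$ for a feasible instance outside $\mathcal E$. So if $U$, $H$, and $\phi$ are polynomially bounded, polynomially many points prove exact optimality with probability 0.99.

## 6. Conclusions and Future Work

Random times do not guarantee that a small partially time-expanded network can prove optimality. With suitable deterministic costs and quantities, acyclic instances with independent, identically distributed travel times need $2^{\Omega(n)}$ time points. This matches the worst-case upper bound up to the constant in the exponent. With bounded densities and a tolerance $\varepsilon$, the dependence on $1/\varepsilon$ is linear until this exponential limit is reached, up to polynomial factors.

The result concerns bounds obtained by discretizing time, and it does not show that these instances are hard for other methods. Indeed, (9) gives their optimal value within 2. The constants are also far from practical, and the lower bound is informative only when $\varepsilon$ is of order $1/n^2$ or smaller.

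Two questions seem worth pursuing. The first is to close the polynomial gap between Theorems 2 and 4. The second is whether inequalities such as $\delta v\le W$, which combine the timing constraints of many commodities, can be found automatically. On our instances, this one inequality gives a bound that discretization reaches only with exponentially many time points.
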